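# Negative Curvature Makes Minimax Dynamic Regret One-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang and Abernethy (2023) proved $O(\sqrt{\zeta(1+P_T)T})$ dynamic regret on Hadamard manifolds. Their lower bound rests on a static game of exact value $GD\sqrt T/2$, played on a flat submanifold. We determine how far these results can be improved when the curvature is strictly negative. On every compact geodesically convex set of diameter $D$, the optimal trade-off between regret and path length is asymptotically that of an interval of length $D$. In particular, the minimax static regret is $(1+o(1))GD\sqrt{T/2\pi}$, strictly below the flat value however slight the curvature. For a path-length budget $1\ll P\ll T$ it is $(1+o(1))G\sqrt{DPT}$. Examples show that this reduction to one dimension fails in the presence of a flat disc, and when the dimension grows with $T$. The cause is a strict form of Jensen's inequality for the Fréchet mean. The same inequality gives $O(1+P_T)$ regret against slightly blurred comparators, which is impossible in Euclidean space.

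## 1 Introduction

In online convex optimization (OCO), a learner repeatedly commits to a decision and is then shown a convex loss. When the decisions lie in a geodesically convex (gsc-convex) subset $\mathcal N$ of a manifold $\mathcal M$, performance in a changing environment is measured by the dynamic regret and the path length of the comparators:
$$
\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),\qquad P_T=\sum_{t=2}^T d(u_t,u_{t-1}).
$$

Suppose that $\mathcal N$ has diameter $D$, the losses are $G$-Lipschitz, and $\mathcal M$ is a Hadamard manifold with curvature at least $\kappa$. Hu et al. (2023) show that Riemannian online gradient descent (R-OGD) with step size $\eta$ satisfies
$$
\text{D-Regret}_T\le \frac{D^2+2DP_T}{2\eta}+\frac{\eta\zeta G^2T}{2},\qquad \zeta=\sqrt{-\kappa}D\coth(\sqrt{-\kappa}D). \tag{1}
$$
They also solve the static game on a ball of diagonal positive definite matrices, where the value is exactly $GD\sqrt T/2$. That manifold is flat. What is the value on a manifold that is actually curved?

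The factor $\zeta$ suggests that curvature makes the game harder. Later work showed that with full information it is no harder than the Euclidean game, up to constants (Roux et al., 2025). We prove that it is strictly easier: in the long run, the adversary can do no better than to play along one geodesic.

**Table 1:** Summary of bounds for $P_T\le P$. The first two rows are from Hu et al. (2023).

| Setting | Type | Regret |
|---|---|---|
| Hadamard manifold | Upper bound | $G\sqrt{\zeta(D^2+2DP)T}$ |
| Flat ball, $P=0$ | Minimax | $GD\sqrt T/2$ |
| Negative curvature, $P=0$ | Minimax | $(1+o(1))\,GD\sqrt{T/2\pi}$ |
| Negative curvature, $1\ll P\ll T$ | Minimax | $(1+o(1))\,G\sqrt{DPT}$ |
| Ball in $\mathbb H^n$, $n\ge T$, $P=0$ | Lower bound | $G\tanh(D/2)\sqrt T$ |
| Negative curvature, blurred comparators | Minimax | $\Theta(1+P)$ |

There are two difficulties. First, the losses are merely convex and may be nonsmooth, so the learner's advantage has to come from the space. We find it in the averaging step: unless a measure lies close to a geodesic, its Fréchet mean beats the average of every convex function that varies appreciably on it. Second, against moving comparators the adversary can keep changing geodesics, and we must show that this gains nothing, even in the leading constant.

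Our contributions are as follows.

- We prove a lower bound on every Hadamard manifold and show that it is asymptotically exact under negative curvature, uniformly over the price of path length (Theorems 1 and 2). On hyperbolic space we give an explicit error term (Theorem 3).
- We construct examples showing that both strict curvature and fixed dimension are needed (Theorem 4).
- We show that R-OGD has horizon-free dynamic regret against blurred comparators (Theorem 5).

## 2 Preliminaries

**The online game.** In round $t$ the learner chooses $x_t\in\mathcal N$, knowing $T$ and the functions $f_1,\dots,f_{t-1}$. Computation is unrestricted. We write $P(u)$ for the length of a path $u=(u_1,\dots,u_T)$.

**Riemannian manifolds.** A Hadamard manifold is complete, simply connected and of non-positive sectional curvature. We write $\mathbb H^n$ for hyperbolic space of curvature $-1$, and $\mathcal N_\rho=\{x:d(x,\mathcal N)\le\rho\}$. A *line* is a complete geodesic. The distance is jointly gsc-convex, and projection onto a closed gsc-convex set is non-expansive. A $G$-Lipschitz gsc-convex function on such a set extends to one on $\mathcal M$ by $x\mapsto\inf_y\{f(y)+Gd(x,y)\}$.

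**Fréchet means.** For a compactly supported probability measure $\mu$, write $\mu f=\int f\,d\mu$. The Fréchet mean $b(\mu)$ is the minimizer of $Q_\mu=\frac12\int d(\cdot,u)^2\,d\mu(u)$. It belongs to every closed gsc-convex set that carries $\mu$. For gsc-convex $f$, the *Jensen gap*
$$
J(\mu,f)=\mu f-f(b(\mu))
$$
is non-negative (Sturm, 2003, Proposition 6.1 and Theorem 6.2).

## 3 Related Work

### 3.1 OCO in Euclidean Space

**Static regret.** The constant $1/\sqrt{2\pi}$ for two experts, and hence for an interval, goes back to Cover (1965). Abernethy et al. (2008) obtain $GD\sqrt T/2$ on higher-dimensional balls by playing orthogonally to the past. Abernethy et al. (2009) express minimax regret through a stochastic adversary, and our upper bounds start from their formula.

**Dynamic regret.** Zinkevich (2003) introduced path-length bounds. Zhang et al. (2018) established the optimal order $\sqrt{(1+P_T)T}$.

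### 3.2 Online Learning and Convexity on Riemannian Manifolds

Wang et al. (2021) analyze R-OGD and prove an $\Omega(GD\sqrt T)$ lower bound on every Hadamard manifold. Hu et al. (2023) treat dynamic regret. Roux et al. (2025) remove $\zeta$ by implicit updates, and Hu, Qiu and Xu (2026) do so for decentralized learning. These upper bounds recover Euclidean guarantees. To our knowledge, none falls below the Euclidean minimax value, and the leading constant was unknown in negative curvature. For offline optimization with a first-order oracle, negative curvature has the opposite effect and raises the complexity (Criscitiello and Boumal, 2023; Criscitiello, 2026; Wu et al., 2026).

Two geometric facts are close to our argument. Curvature obstructs the existence of affine functions (see Kristály et al., 2016), which Hu et al. (2023) note as a barrier to linear surrogate losses. Also, on a curved manifold many points can satisfy Jensen's inequality for the same measure (Émery and Mokobodzki, 1991; Arnaudon, 1995). Lemmas 3–5 are quantitative statements of this kind.

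## 4 Lower Bound on Manifolds

The following assumptions hold throughout.

**Assumption 1.** $\mathcal M$ is an $n$-dimensional Hadamard manifold, and $\mathcal N$ is a compact gsc-convex subset of diameter exactly $D>0$.

**Assumption 2.** Every loss is gsc-convex and $G$-Lipschitz on $\mathcal M$.

The guarantee (1) is affine in $P_T$. We ask for the best possible intercept at each slope.

**Definition 1.** For $\lambda\in(0,\infty]$ and $P\ge0$, let
$$
A_T(\lambda)=\inf_{\text{learner}}\ \sup_{f,u}\ \big[\text{D-Regret}_T-G\lambda P_T\big],\qquad
R_T(P)=\inf_{\text{learner}}\ \sup_{f,\,u:\,P_T\le P}\text{D-Regret}_T .
$$
With the convention $\infty\cdot0=0$, the minimax static regret is $A_T(\infty)=R_T(0)$.

**Definition 2.** For independent uniform signs $\varepsilon_t$, let
$$
W_T(\lambda)=\mathbb E\max_{v\in\{0,1\}^T}\Big[\sum_{t=1}^T\varepsilon_tv_t-\lambda\sum_{t=2}^T|v_t-v_{t-1}|\Big].
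$$

This quantity involves no geometry. It is standard that $W_T(\infty)=\mathbb E(\sum_t\varepsilon_t)_+=\sqrt{T/2\pi}+O(1)$.

**Lemma 1.** For $0<\lambda<\infty$,
$$
\frac{T}{4\lambda+2}\le W_T(\lambda)\le\frac{T}{4\lambda}+\min\Big\{\frac\lambda2,\ W_T(\infty)\Big\}.
$$

**Theorem 1.** For all $T$ and $\lambda$, we have $A_T(\lambda)\ge GD\,W_T(\lambda)$. If $P\to\infty$ and $P=o(T)$, then $R_T(P)\ge(1-o(1))G\sqrt{DPT}$. Both bounds also hold for randomized learners that may play anywhere in $\mathcal M$.

The proof, in Appendix A, applies the classical random-sign construction to the two ends of a diameter. Its static case is essentially the argument of Wang et al. (2021). Our main result is that this adversary is asymptotically optimal.

## 5 Matching Upper Bound on Negatively Curved Manifolds

**Assumption 3.** All sectional curvatures at points of $\mathcal N$ are negative.

**Theorem 2.** Under Assumptions 1–3, for every $\epsilon>0$ there is $m=m(\epsilon,\mathcal M,\mathcal N)$ such that
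$$
GD\,W_T(\lambda)\le A_T(\lambda)\le(1+\epsilon)\,GD\,W_T(\lambda)\qquad\text{for all }T\ge m\text{ and }\lambda\in[m,\infty].
$$

**Corollary 1.** Under Assumptions 1–3, $R_T(0)=(1+o(1))GD\sqrt{T/2\pi}$. If $P\to\infty$ and $P=o(T)$, then $R_T(P)=(1+o(1))G\sqrt{DPT}$.

Thus the optimally tuned bound (1) can be improved asymptotically by the factor $\sqrt{2\pi\zeta}$ for fixed comparators and by $\sqrt{2\zeta}$ for long paths, and by no more.

The proof separates measures according to their distance from a line.

**Definition 3.** Let $0<w\le1$. A probability measure $\mu$ is *$w$-thin* if $\int d(u,\gamma)^2d\mu(u)\le w^2$ for some line $\gamma$. Otherwise it is *$w$-fat*.

**Lemma 2.** Under Assumptions 1 and 3, there is $c>0$ such that $Q_\mu$ is $(1+cw^2)$-strongly gsc-convex on $\mathcal N$ for every $w$-fat $\mu$ on $\mathcal N$. In $\mathbb H^n$, the constant $c$ depends only on $D$.

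In Euclidean space the modulus of $Q_\mu$ is exactly $1$. Any excess forces a Jensen gap.

**Lemma 3.** Let $\mu$ be carried by a compact gsc-convex set $\mathcal K$ on which $Q_\mu$ is $(1+\omega)$-strongly gsc-convex. If $f$ is gsc-convex and $L$-Lipschitz on $\mathcal K$, then for every integer $j\ge0$,
$$
\mu f-\min_{\mathcal K}f\le 2^jJ(\mu,f)+L\operatorname{diam}(\mathcal K)\,(1+\omega/2)^{-j}.
$$

**Proof sketch of Theorem 2.** By duality the adversary is stochastic, so the comparator $u_t$ has a posterior distribution. While the posterior is fat, Lemma 3 shows that the Jensen gap pays for almost all of the variance of the loss. Such rounds contribute a lower-order term. Once the posterior is thin, we project the comparator onto a line and freeze it for a short block of rounds. On a line, the game decomposes into two-expert games. Finally, a pairing argument shows that a change of line raises the remaining value by at most $\lambda$ times the distance the comparator moves.

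In constant curvature the Jensen gap controls the whole variance, which gives a polynomial error term.

**Lemma 4.** If $\mathcal M=\mathbb H^n$, $\mu$ is $w$-fat on $\mathcal N$, and $f$ is gsc-convex and $1$-Lipschitz, then $\operatorname{Var}_\mu f\le C_Dw^{-4}J(\mu,f)$. Here $C_D$ depends only on $D$.

**Theorem 3.** If $\mathcal M=\mathbb H^n$ and $T\ge2$, then
$$
R_T(0)\le GD\sqrt{T/2\pi}+C_DG\,(n\ln T)^{3/5}T^{2/5}.
$$

**Remark 1.** The learners in Theorems 2 and 3 come from the minimax theorem and use full information. We do not claim that they are efficient. The proofs for this section are in Appendix B.

## 6 Lower Bounds from Flats and High Dimension

We next show that Theorem 2 cannot be extended to all Hadamard manifolds or made uniform in the dimension. The proof is in Appendix C.

**Theorem 4.** Let $\mathcal N$ be a ball of radius $R=D/2$.

(a) If $\mathcal N$ contains a gsc-convex subset isometric to a Euclidean disc of radius $R$, then $R_T(0)=GR\sqrt T$ for every $T$.

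(b) If $\mathcal M=\mathbb H^n$ and $n\ge T$, then $R_T(0)\ge G\tanh(R)\sqrt T$.

Part (a) is a mild extension of the exact values of Abernethy et al. (2008) and Hu et al. (2023). With Corollary 1, it gives a dichotomy for balls in symmetric spaces of non-compact type:
$$
\lim_{T\to\infty}\frac{R_T(0)}{GR\sqrt T}=\begin{cases}\sqrt{2/\pi}&\text{in rank one},\\ 1&\text{in rank at least two}.\end{cases}
$$
By Lemma 1 and the inequality $1/\sqrt{2\pi}+1/12<1/2$, the two cases remain separated for $A_T(\lambda)$ whenever $\lambda\ge3\sqrt T$.

**Remark 2.** For $D=1$ and $n=T$, part (b) gives regret above $0.46\,G\sqrt T$, whereas $1/\sqrt{2\pi}<0.40$. Hence the error term in Theorem 3 must depend on $n$.

## 7 Horizon-free Bound on Manifolds

Lemma 3 also changes the *rate* as soon as the comparator is imprecise. Let $\nu_u^\rho$ be the image under $\mathrm{Exp}_u$ of the uniform distribution on the ball of radius $\rho$ in $T_u\mathcal M$. A *blurred comparator* at $u$ pays $\nu_u^\rho f$.

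In Euclidean space, blurring leaves linear losses unchanged, so the $\Omega(\sqrt{(1+P_T)T})$ lower bound persists for every $\rho$. In negative curvature it disappears.

**Lemma 5.** Let $n\ge2$ and $\rho>0$, and suppose the curvature is negative on $\mathcal N_\rho$. There is $\theta>0$ such that $f(y)\le\nu_u^\rho f$ for every gsc-convex $f$ on $\mathcal M$, every $u\in\mathcal N$, and every $y$ with $d(y,u)\le\theta$.

**Theorem 5.** In the setting of Lemma 5, suppose also that the curvature of $\mathcal M$ is at least $\kappa$. Then R-OGD, with a step size independent of $T$ and $P_T$, satisfies
$$
\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^T\nu_{u_t}^\rho f_t\le CG\,(D+P_T)
$$
for all $u_1,\dots,u_T\in\mathcal N$, where $C$ depends only on $\mathcal M$, $\mathcal N$ and $\rho$. For $\rho<D/2$, the order $1+P_T$ is optimal.

This algorithm uses one subgradient per round and needs no meta algorithm. The proofs are in Appendix D.

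## 8 Conclusion

On a negatively curved domain, the asymptotic trade-off between regret and path length depends only on the diameter. Several questions remain. Theorem 2 covers penalized path length, but it does not give the constant in $R_T(P)$ for a fixed budget $P>0$. We do not know the true order of the error term in Theorem 3. It would also be useful to attain the constant $1/\sqrt{2\pi}$ with an efficient algorithm.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- M. Arnaudon. Barycentres convexes et approximations des martingales continues dans les variétés. Séminaire de Probabilités XXIX, 1995.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
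- T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. COLT, 2023.
- B. De Meyer. Price dynamics on a stock market with asymmetric information. Games and Economic Behavior, 2010.
- M. Émery, G. Mokobodzki. Sur le barycentre d'une probabilité dans une variété. Séminaire de Probabilités XXV, 1991.
- R. Hu, H. Qiu, W. Xu. Nearly optimal regret for decentralized online Riemannian optimization. arXiv:2612.16122, 2026.
- Z. Hu, G. Wang, J. Abernethy. Minimizing dynamic regret on geodesic metric spaces. COLT, 2023. arXiv:2302.08652.
- A. Kristály, C. Li, G. López-Acedo, A. Nicolae. What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl., 2016.
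- J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel J. Math., 1977.
- C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. Contemp. Math. 338, 2003.
- X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. No-regret online learning over Riemannian manifolds. NeurIPS, 2021.
- W. Wu et al. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Omitted Proof for Section 4

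In all appendices we scale the losses so that $G=1$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal M$ and $\mathcal N$.

### A.1 Proof of Lemma 1

We derive a recursion that will also be used later. Split $[T]$ into $K$ consecutive blocks, and let $S_k$ be the sum of the signs in block $k$. Consider $\{0,1\}$-valued paths that are constant on blocks. Let $g_k(i)$ be their best penalized gain on blocks $k,\dots,K$ when the preceding state is $i$, with $g_{K+1}=0$. Then
$$
g_k(0)=\max\{g_{k+1}(0),\ g_{k+1}(1)+S_k-\lambda\},\qquad g_k(1)=\max\{g_{k+1}(0)-\lambda,\ g_{k+1}(1)+S_k\}.
$$
Put $Z_k=g_k(1)-g_k(0)$, and let $\operatorname{clip}$ denote truncation to $[-\lambda,\lambda]$. It follows that
$$
Z_k=\operatorname{clip}(Z_{k+1}+S_k),\qquad g_k(0)=g_{k+1}(0)+(Z_{k+1}+S_k-\lambda)_+ .
$$
Each $Z_k$ is symmetric. With $a_k=\mathbb E(Z_{k+1}+S_k-\lambda)_+$, we obtain
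$$
\mathbb E(Z_k)_++\sum_{i\ge k}a_i=\mathbb E\max\{g_k(0),g_k(1)\}\le W_T(\lambda). \tag{2}
$$
For the inequality, extend the optimal path backwards as a constant. The earlier signs are independent of this path and contribute zero in expectation. Equality holds for $k=1$ when all blocks have length one.

Now take blocks of length one. For $y=Z_{t+1}+\varepsilon_t$ we have $|y|\le\lambda+1$ and $y^2-Z_t^2=(|y|-\lambda)_+(|y|+\lambda)$. Taking expectations and summing over $t$ gives
$$
4\lambda\sum_ta_t\le T-\mathbb EZ_1^2\le(4\lambda+2)\sum_ta_t .
$$
Also $\mathbb EZ_1^2/(2\lambda)\le\mathbb E(Z_1)_+\le\lambda/2$. Finally, clipping a symmetric variable cannot increase the expectation of a convex function. By induction, $\mathbb E(Z_1)_+\le\mathbb E(\sum_t\varepsilon_t)_+$. Substituting these bounds into the equality case of (2) proves the lemma. ∎

### A.2 Proof of Theorem 1

Let $\gamma:[0,1]\to\mathcal N$ be a geodesic of length $D$. The adversary plays $f_t=d(\cdot,\gamma(1))$ if $\varepsilon_t=1$, and $f_t=d(\cdot,\gamma(0))$ otherwise. By the triangle inequality, every learner has expected loss at least $D/2$ per round. Since $f_t(\gamma(v))=D/2-\varepsilon_tD(v-1/2)$, the first claim follows.

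For the second claim, let $p=P/D$ and let $\phi(\lambda)$ be the random maximum in Definition 2. By linear programming duality,
$$
\frac{R_T(P)}{D}\ge\mathbb E\max\Big\{\sum_t\varepsilon_tv_t:\ v\in[0,1]^T,\ \sum_t|v_t-v_{t-1}|\le p\Big\}\ge\mathbb E\inf_{\lambda\ge0}\{\lambda p+\phi(\lambda)\}.
$$
The function $\phi$ is non-negative and non-increasing. Changing one sign changes $\phi(\lambda)$ by at most $2$, so $\operatorname{Var}\phi(\lambda)\le T$ by the Efron–Stein inequality. Lemma 1 gives $\lambda p+\mathbb E\phi(\lambda)\ge\sqrt{pT}-p/2$.

Put $\lambda_*=\sqrt{T/4p}$ and $m=\lceil p^{1/4}\rceil$. For $\lambda>2\lambda_*$, the objective is at least $\sqrt{pT}$. Rounding a smaller $\lambda$ up to a positive multiple of $\lambda_*/m$ raises the objective by at most $\lambda_*p/m$. There are $2m$ such multiples, so
$$
R_T(P)/D\ge\sqrt{pT}-\frac p2-\frac{\sqrt{pT}}{2m}-2m\sqrt T=(1-o(1))\sqrt{pT}.\qquad∎
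$$

## Appendix B. Omitted Proof for Section 5

### B.1 Proof of Lemma 2

By compactness, the curvature on $\mathcal N$ is at most $-k^2$ for some $k>0$. Fix $x,u\in\mathcal N$ and a unit vector $e\in T_x\mathcal M$. Let $r=d(x,u)$, and let $\alpha$ be the angle between $e$ and $\mathrm{Exp}_x^{-1}u$. Hessian comparison along the segment from $u$ to $x$ gives
$$
\operatorname{Hess}_x\tfrac12d(\cdot,u)^2(e,e)\ge1+(kr\coth kr-1)\sin^2\alpha\ge1+cr^2\sin^2\alpha .
$$
The maps $\mathrm{Exp}_x$, $x\in\mathcal N$, are uniformly Lipschitz on the ball of radius $D$. In $\mathbb H^n$ the constant is $\sinh(D)/D$. Hence the line $\gamma$ through $x$ in direction $e$ satisfies $d(u,\gamma)\le Cr\sin\alpha$. Integrate over $u$ and use $\int d(u,\gamma)^2d\mu>w^2$. ∎

### B.2 Proof of Lemma 3

Let $b=b(\mu)$, let $y_0$ minimize $f$ on $\mathcal K$, and define $y_{i+1}=b(\frac12\mu+\frac12\delta_{y_i})\in\mathcal K$. Jensen's inequality gives $\mu f-f(y_{i+1})\ge\frac12(\mu f-f(y_i))$.

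The point $y_{i+1}$ minimizes $Q_\mu+\frac12d(\cdot,y_i)^2$. This function is $(2+\omega)$-strongly gsc-convex on $\mathcal K$, and its gradient at $b$ has norm $d(b,y_i)$. Hence $d(b,y_{i+1})\le d(b,y_i)/(2+\omega)$. Combining the two recursions,
$$
2^{-j}(\mu f-f(y_0))\le\mu f-f(y_j)\le J(\mu,f)+L\operatorname{diam}(\mathcal K)(2+\omega)^{-j}.\qquad∎
$$

For a loss $f$ and a measure $\mu$ on $\mathcal N$, we have $\operatorname{Var}_\mu f\le D(\mu f-\min_{\mathcal N}f)$. Lemmas 2 and 3 therefore show that for all $w\in(0,1]$ and $\delta>0$ there is a finite $C_{w,\delta}$ with
$$
\operatorname{Var}_\mu f\le\delta+C_{w,\delta}\,J(\mu,f)\quad\text{for every loss }f\text{ and every }w\text{-fat }\mu\text{ on }\mathcal N. \tag{3}
$$

### B.3 Reduction to a Stochastic Adversary

We follow Abernethy et al. (2009). Modulo constants, the losses restricted to $\mathcal N$ form a compact set in the uniform norm. The learner can replace each observed loss by an element of a finite $1/(2T)$-net, at a total cost of at most $1$. The game on this net has value $\Phi_0$, where
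$$
\Phi_T=-\min_u\Big[\sum_tf_t(u_t)+\lambda P(u)\Big],\qquad \Phi_{t-1}=\min_{x\in\mathcal N}\max_{f_t}\,[f_t(x)+\Phi_t].
$$
A distribution over $x$ is never better than its Fréchet mean. By the minimax theorem, $\Phi_{t-1}$ is therefore the maximum of $\min_x\mathbb E[f_t(x)+\Phi_t]$ over distributions of $f_t$. Choosing a maximizer at every history defines a random loss sequence on a finite probability space.

Let $U$ be a path attaining the minimum in $\Phi_T$. Write $\mathbb E_t$ for expectation given $f_1,\dots,f_{t-1}$, and call quantities determined by these losses *predictable*. Let $\mu_t$ be the law of $U_t$ given the same losses. Set
$$
F_t=\mathbb E_tf_t,\qquad \xi_t=F_t-f_t,\qquad J_t=J(\mu_t,F_t)=\mathbb E_tJ(\mu_t,f_t)\ge0.
$$
Unrolling the recursion gives $\Phi_0=\mathbb E[\sum_t(\min_{\mathcal N}F_t-f_t(U_t))-\lambda P(U)]$. Since $\min_{\mathcal N}F_t\le\mu_tF_t-J_t$ and $\mathbb E\mu_tF_t=\mathbb EF_t(U_t)$, we conclude that
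$$
A_T(\lambda)\le1+\Delta,\qquad \Delta:=\mathbb E\sum_t[\xi_t(U_t)-J_t]-\lambda\,\mathbb EP(U). \tag{4}
$$
Each $\xi_t$ is $2$-Lipschitz, and $\mathbb E_t\xi_t(x)=0$ for every fixed $x$.

### B.4 The Game on a Sequence of Lines

Split $[T]$ into $K$ consecutive blocks of length at most $B$. Let $\tau_k$ be a round of block $k$ or $\infty$, where the event $\{\tau_k=t\}$ is determined before round $t$. Call block $k$ *active* if $\tau_k<\infty$.

For an active block, let $\gamma_k$ be a line determined before round $\tau_k$. Let $Y_k$ be a random point in the projection of $\mathcal N$ onto $\gamma_k$; it may depend on all the losses. Put $X_k=\sum_t\xi_t(Y_k)$, summed over the rounds $t\ge\tau_k$ of block $k$. For inactive blocks put $X_k=0$. Let $P(Y)$ be the length of the path through the points $Y_k$.

**Lemma 6.** For $0<\lambda<\infty$ and an absolute constant $C$,
$$
\mathbb E\Big[\sum_kX_k-\lambda P(Y)\Big]\le D\,W_T(\lambda)+CDK\ln(2B).
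$$

*Proof.* We use a maximal-covariance potential, as in repeated games with incomplete information (Mertens and Zamir, 1977; De Meyer, 2010).

Let $\mathcal G_k$ be the history before round $\tau_k$ if block $k$ is active, and the history through the end of block $k$ otherwise. Let $\mathcal G_{K+1}$ be the full history. These stopped $\sigma$-fields increase with $k$. In an inactive block after the first active one, set $(\gamma_k,Y_k)=(\gamma_{k-1},Y_{k-1})$.

Take $S_k,Z_k,a_k$ from Appendix A.1, independent of the losses. Let $z_k$ be the quantile function of $Z_k$, and define
$$
\psi_k(p)=\int_{1-p}^1z_k(\alpha)\,d\alpha=\min_{c\in\mathbb R}\{cp+\mathbb E(Z_k-c)_+\}.
$$
Then $\psi_k(0)=\psi_k(1)=0$ and $\psi_k\le\mathbb E(Z_k)_+$. For a random point $Y$ on a $\mathcal G_k$-measurable line with arclength coordinate $s$, put
$$
\Psi_k(Y)=\int_{\mathbb R}\psi_k\big(\Pr(s(Y)>\theta\mid\mathcal G_k)\big)\,d\theta .
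$$
By Fubini's theorem, $\Psi_k(Y)$ is the integral over $[0,1]$ of $z_k$ times the conditional quantile function of $s(Y)$.

*Step 1: one block.* We claim that
$$
\mathbb E[X_k+\Psi_{k+1}(Y_k)\mid\mathcal G_k]\le\Psi_k(Y_k)+Da_k+CD\ln(2B). \tag{5}
$$
Condition on $\mathcal G_k$. The projection of $\mathcal N$ onto $\gamma_k$ is an interval $I$ of length at most $D$. Let $M(\theta)$ be the derivative along $\gamma_k$ of the sum of the functions $\xi_t$ that appear in $X_k$. For almost every $\theta$, it is a sum of martingale differences bounded by $2$, with conditional variances at most $1$. Up to a mean-zero term from the left endpoint of $I$, we have
$$
X_k=\int_IM(\theta)\,\mathbf 1\{s(Y_k)>\theta\}\,d\theta .
$$

Fix $\theta$ and write $M=M(\theta)$. Let $p$ and $p'$ be the probabilities of $\{s(Y_k)>\theta\}$ given $\mathcal G_k$ and $\mathcal G_{k+1}$. Let $c$ attain the minimum in $\psi_k(p)$, and put $\varphi(x)=\mathbb E(Z_{k+1}+x-c)_+$. Then $\psi_{k+1}(p')\le(c-M)p'+\varphi(M)$. Since $M$ is $\mathcal G_{k+1}$-measurable,
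$$
\mathbb E\big[M\mathbf 1\{s(Y_k)>\theta\}+\psi_{k+1}(p')\big]\le cp+\mathbb E\varphi(M)\le cp+\mathbb E\varphi(S_k)+C\ln(2B).
$$
The last step is Lemma 9, after padding $M$ with zero increments. The inequality $(y-c)_+\le(\operatorname{clip}y-c)_++(y-\lambda)_+$ shows that $cp+\mathbb E\varphi(S_k)\le\psi_k(p)+a_k$. Integrating over $I$ proves (5).

*Step 2: changing the line.* We claim that
$$
\Psi_{k+1}(Y_{k+1})\le\Psi_{k+1}(Y_k)+\lambda\,\mathbb E[d(Y_k,Y_{k+1})\mid\mathcal G_{k+1}]. \tag{6}
$$
Condition on $\mathcal G_{k+1}$, which fixes both lines. Realize $(Y_k,Y_{k+1})$ as $(y(\alpha),y'(\alpha))$, where $\alpha$ is uniform on $[0,1]$ and the coordinate of $y'$ is non-decreasing. The function $z=z_{k+1}$ satisfies $z(1-\alpha)=-z(\alpha)$ almost everywhere, and $0\le z\le\lambda$ on $(1/2,1)$. Pairing $\alpha$ with $1-\alpha$ gives
$$
\Psi_{k+1}(Y_{k+1})=\int_{1/2}^1z(\alpha)\,d(y'(\alpha),y'(1-\alpha))\,d\alpha
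\le\int_{1/2}^1z(\alpha)\,d(y(\alpha),y(1-\alpha))\,d\alpha+\lambda\int_0^1d(y,y')\,d\alpha .
$$
For $\alpha>1/2$, exchange $y(\alpha)$ and $y(1-\alpha)$ whenever the former has the smaller coordinate on $\gamma_k$. The resulting function $\tilde y$ has the same law as $y$, and the first integral on the right equals $\int_0^1z\,s(\tilde y)\,d\alpha$. By the rearrangement inequality, this is at most $\Psi_{k+1}(Y_k)$, which proves (6).

*Step 3: summing.* The event that $k$ is the first active block belongs to $\mathcal G_k$. On this event, sum (5) and (6) from block $k$ onwards. Use $\Psi_{K+1}=0$, $\Psi_k(Y_k)\le D\,\mathbb E(Z_k)_+$, and (2). If no block is active, the contribution is zero. ∎

### B.5 Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, it suffices to treat $\lambda\le\Lambda\sqrt T$ for each fixed $\Lambda\ge1$. Indeed, for larger $\lambda$ we have $A_T(\lambda)\le A_T(\Lambda\sqrt T)$, and Lemma 1 gives
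$$
W_T(\Lambda\sqrt T)\le(1+C/\Lambda)W_T(\infty)\le(1+C/\Lambda)W_T(\lambda).
$$
From now on, constants may depend on $\Lambda$.

We may assume $\Delta\ge0$ in (4). Let $p=\mathbb EP(U)$. Applying Lemma 8(b) to $U$ and a fixed constant path gives $\lambda p\le C\sqrt{(1+p)T}$. Hence
$$
1+p\le q:=CT/\lambda^2,\qquad \sqrt{qT}\le CT/\lambda .
$$

Fix an integer $j\ge1$ and set $r=2^{-j}$, $w=r^3$ and $K=\lceil q/r^2\rceil$. For large $\lambda$ we have $K\le T$. Split $[T]$ into $K$ blocks of length at most $2T/K$. Let $\tau_k$ be the first round of block $k$ in which $\mu_t$ is $w$-thin, and let $\gamma_k$ be a line witnessing this. Set $\chi_t=1$ for the rounds $t\ge\tau_k$ of block $k$, and $\chi_t=0$ otherwise. The sequence $\chi_t$ is predictable, and $\mu_t$ is $w$-fat whenever $\chi_t=0$.

**Rounds with $\chi_t=0$.** Let $U^j$ be the approximation from Lemma 8(a). For a deterministic path $a$, set
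$$
e_t(a)=(1-\chi_t)(\xi_t(a_t)-\mu_t\xi_t),\qquad v_t(x)=\mathbb E_t(f_t(x)-\mu_tf_t)^2 .
$$
Then $\mathbb E_te_t(a)^2\le(1-\chi_t)v_t(a_t)$. Moreover, $v_t(x')\le2v_t(x)+2d(x,x')^2$ and $\mu_tv_t=\mathbb E_t\operatorname{Var}_{\mu_t}f_t$. The centering term $\mu_t\xi_t$ has conditional mean zero. Lemma 7(a), together with (3) for $\delta=r^2$, therefore gives
$$
\mathbb E\sum_t(1-\chi_t)\xi_t(U^j_t)\le\frac{Cqj}{r\eta}+C\eta r^2T+2\eta\,C_{w,r^2}\,\mathbb E\sum_tJ_t .
$$
Choose $\eta=1/(\lambda r^{3/2})$. Once $\lambda$ is large in terms of $r$, this choice is admissible and $2\eta C_{w,r^2}\le1$. The first two terms are at most $Cj\sqrt r\,T/\lambda$. Passing from $U^j$ to $U$ by (9), we get
$$
\mathbb E\sum_t(1-\chi_t)\xi_t(U_t)-\mathbb E\sum_tJ_t\le Cr^{1/3}T/\lambda . \tag{7}
$$

**Rounds with $\chi_t=1$.** In an active block, let $Y_k$ be the projection of $U_{\tau_k}$ onto $\gamma_k$, and put $\ell_k=d(U_{\tau_k},Y_k)$. In an inactive block put $\ell_k=0$. Thinness gives $\mathbb E\ell_k^2\le w^2$.

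Define $V_t=Y_k$ on the rounds of block $k$ with $\chi_t=1$, and $V_t=U_t$ elsewhere. Sampling a path at non-decreasing times does not increase its length. Hence both $P(V)$ and $P(Y)$ are at most $P(U)+2\sum_k\ell_k$, and their expectations are at most $p+2Kw\le p+4qr$.

When $\chi_t=1$, the quantity $d(U_t,U_{\tau_k})^2$ is at most $D$ times the length of $U$ within the block. In the notation of Lemma 8, this gives
$$
\|U-V\|\le\sqrt{2Dp/K}+w\le Cr .
$$
Lemma 8(b), with $3q$ in place of $q$, and Lemma 6 now yield
$$
\mathbb E\sum_t\chi_t\xi_t(U_t)-\lambda p\le DW_T(\lambda)+Cr^{1/3}T/\lambda+4\lambda qr+CK\ln(4T/K). \tag{8}
$$

**Conclusion.** Adding (7) and (8), for large $\lambda$ we obtain
$$
A_T(\lambda)\le1+DW_T(\lambda)+C\Big(r^{1/3}+\frac{\ln\lambda}{r^2\lambda}\Big)\frac T\lambda ,
$$
with $C$ independent of $r$. By Lemma 1, $W_T(\lambda)\ge T/(6\lambda)\ge\sqrt T/(6\Lambda)$. Choose $r$ small, and then take $\lambda$ and $T$ large. ∎

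### B.6 Proof of Corollary 1

The static claim is the case $\lambda=\infty$. For the dynamic claim, take $\lambda=\sqrt{DT/4P}$, which tends to infinity and is $o(\sqrt T)$. By Theorem 2 and Lemma 1,
$$
R_T(P)\le A_T(\lambda)+\lambda P\le(1+o(1))\frac{DT}{4\lambda}+\lambda P=(1+o(1))\sqrt{DPT}.
$$
Theorem 1 supplies the lower bound. ∎

### B.7 Proof of Lemma 4

Here and in Appendix B.8, constants depend only on $D$. Let $b=b(\mu)$, $J=J(\mu,f)$ and $v=\mathrm{Exp}_b^{-1}u$, so that $\int v\,d\mu=0$. Define
$$
\phi=\frac{|v|\coth|v|-1}{|v|^2}\in[c,1/3],\qquad \Sigma=\int\phi\,vv^\top d\mu .
$$
The Hessian of $Q_\mu$ at $b$ is $H=(1+\operatorname{tr}\Sigma)I-\Sigma$, which commutes with $\Sigma$. The proof of Lemma 2 shows that $H\succeq(1+\omega)I$ with $\omega=cw^2$.

Let $g$ be a subgradient of $f$ at $b$, so $|g|\le1$, and put $s=g^\top\Sigma g$. The remainder $\beta(u)=f(u)-f(b)-\langle g,v\rangle$ lies in $[0,2D]$ and has mean $J$. Hence $\operatorname{Var}_\mu f\le Cs+4DJ$, and it remains to bound $s$.

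For $0<t\le1/D$, put $h=-t\phi\langle g,v\rangle$. Then
$$
|h|\le\tfrac12,\qquad \int h^2d\mu\le t^2s,\qquad \int hv\,d\mu=-t\Sigma g .
$$
Let $b'=\mathrm{Exp}_b\,y$ minimize $\frac12\int(1+h)\,d(\cdot,u)^2d\mu$. This function is $\frac12$-strongly gsc-convex and has gradient $t\Sigma g$ at $b$. So $|y|\le2t|\Sigma g|\le Ct\sqrt s$. Transporting its vanishing gradient from $b'$ to $b$ and expanding gives
$$
0=t\Sigma g+Hy+O\Big(|y|\int|h|\,d\mu+|y|^2\Big)=t\Sigma g+Hy+O(t^2s).
$$
The remainder does not depend on $n$, because each triple $b,b',u$ lies in a copy of $\mathbb H^2$. Since $H$ and $\Sigma$ commute,
$$
\langle g,y\rangle\ge-\frac{ts}{1+\omega}-Ct^2s .
$$

Let $m=\int(1+h)\,d\mu=1+O(t\sqrt s)$. The subgradient inequality and Jensen's inequality for $(1+h)\mu/m$ give
$$
m\langle g,y\rangle\le m(f(b')-f(b))\le\int(1+h)(\langle g,v\rangle+\beta)\,d\mu\le-ts+2J .
$$
Therefore $2J\ge ts\,\omega/(1+\omega)-Ct^2s$. Taking $t$ to be a small multiple of $\omega$ gives $s\le CJ/\omega^2$. ∎

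### B.8 Proof of Theorem 3

Use (4) with $\lambda=\infty$, so that $U$ is a single point. Before forming the posteriors, round $U$ to a $1/T$-net of $\mathcal N$, at an extra cost of at most $1$. The exponential map is $C$-Lipschitz on the ball of radius $D$, so we can arrange $\operatorname{Ent}(U)\le h:=Cn\ln T$.

If $h>T$, the claim follows from $R_T(0)\le DT$. Otherwise set $w=(h/T)^{1/10}$. Use a single block, with $\chi_t$, $\gamma_1$ and $Y_1$ as in Appendix B.5.

On the rounds with $\chi_t=0$, apply Lemma 7(a) to $e_t(a)=(1-\chi_t)(\xi_t(a)-\mu_t\xi_t)$ with $\eta=cw^4$. By Lemma 4,
$$
\mathbb E\sum_t(1-\chi_t)\xi_t(U)-\mathbb E\sum_tJ_t\le Ch/w^4 .
$$
On the other rounds, apply Lemma 7(b) to $e_t(a)=\chi_t(\xi_t(a)-\xi_t(\Pi_{\gamma_1}a))$, where $\Pi_{\gamma_1}$ is the projection. These differences are bounded by the predictable quantity $2\chi_td(a,\gamma_1)$. Hence
$$
\mathbb E\sum_t\chi_t(\xi_t(U)-\xi_t(Y_1))\le4w\sqrt{hT}.
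$$
Finally, apply Lemma 6 with $K=1$ and $\lambda=T$, noting that $W_T(T)=W_T(\infty)$. Altogether,
$$
R_T(0)\le DW_T(\infty)+C\ln T+Ch/w^4+4w\sqrt{hT}\le D\sqrt{T/2\pi}+Ch^{3/5}T^{2/5}.\qquad∎
$$

## Appendix C. Omitted Proof for Section 6

### C.1 Proof of Theorem 4(a)

The upper bound is the standard analysis of implicit updates (cf. Roux et al., 2025). Start at the center, and let $x_{t+1}$ minimize $f_t+d(x_t,\cdot)^2/2\eta$ on $\mathcal N$. Strong convexity gives
$$
f_t(x_{t+1})-f_t(u)\le\frac{d(x_t,u)^2-d(x_{t+1},u)^2-d(x_t,x_{t+1})^2}{2\eta}.
$$
Also $f_t(x_t)-f_t(x_{t+1})\le\eta/2+d(x_t,x_{t+1})^2/2\eta$. Summing with $\eta=R/\sqrt T$ bounds the regret by $R\sqrt T$.

For the lower bound, use Euclidean coordinates centered on the disc. For a unit vector $g$, let $f_g(x)=\inf_y\{\langle g,y\rangle+d(x,y)\}$, with $y$ ranging over the disc. This is an admissible loss, and it equals $\langle g,\cdot\rangle$ on the disc. The triangle inequality gives $f_g+f_{-g}\ge0$ everywhere.

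Choose $g_t$ orthogonal to $\sum_{s<t}g_s$, with a uniformly random sign. The learner's expected loss is non-negative. Since $|\sum_tg_t|=\sqrt T$, some point of the disc has total loss $-R\sqrt T$. ∎

### C.2 Proof of Theorem 4(b)

We use distances to totally geodesic submanifolds, as do Criscitiello and Boumal (2023). Work in the hyperboloid model with coordinates $y_0,\dots,y_n$, and put $a=\tanh(R)/\sqrt T$. The hyperplanes $E_t^\pm=\{y:y_t=\pm ay_0\}$ meet the $t$-th coordinate geodesic orthogonally, at signed distances $\pm\operatorname{artanh}a$ from the center. They are therefore at least $2a$ apart.

For independent uniform signs, play $f_t=d(\cdot,E_t^{\varepsilon_t})$. The learner's expected total loss is at least $aT=\tanh(R)\sqrt T$. The point
$$
\Big(\cosh R,\ \frac{\varepsilon_1\sinh R}{\sqrt T},\ \dots,\ \frac{\varepsilon_T\sinh R}{\sqrt T},\ 0,\dots,0\Big)
$$
lies in $\mathcal N$ and in every $E_t^{\varepsilon_t}$, so its loss is zero. ∎

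## Appendix D. Omitted Proof for Section 7

Constants here may also depend on $\rho$. By compactness, they are uniform over $u\in\mathcal N$.

### D.1 Proof of Lemma 5

Normalize $f(u)=0$, and put $r=\rho/4$ and $J=\nu_u^\rho f$. Let $g$ be a subgradient at $u$. The function $\beta=f-\langle g,\mathrm{Exp}_u^{-1}(\cdot)\rangle$ is non-negative and has $\nu_u^\rho$-mean $J$. Hence $\nu_u^\rho|f|\le J+\rho|g|$.

For $x\in B(u,2r)$, the measure $\nu_x^{2r}$ has Fréchet mean $x$. Comparing densities with respect to volume shows that $\nu_x^{2r}\le C\nu_u^\rho$. Thus $-2r|g|\le f(x)\le C(J+|g|)$. By convexity, $f$ is $L$-Lipschitz on $B(u,r)$ with $L=C(J+|g|)$.

Let $\mu=\nu_u^r$. The $w$-neighborhood of any line has $\mu$-measure $O(w^{n-1})$, so $\mu$ is $w_0$-fat for a constant $w_0>0$. Lemma 2, applied to $\mathcal N_\rho$, provides a constant $\omega>0$ for Lemma 3. Convexity along rays from $u$ gives $0\le\mu f=\mu\beta\le J$. With $a=\mu f-\min_{B(u,r)}f$, we have
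$$
c|g|\le\int|\langle g,\mathrm{Exp}_u^{-1}(\cdot)\rangle|\,d\mu\le\mu|f|+\mu\beta\le2J+2a .
$$
Lemma 3 on $B(u,r)$ gives $a\le2^jJ+C(J+|g|)(1+\omega/2)^{-j}$. For a large constant $j$, the term in $|g|$ is absorbed on the left, leaving $|g|\le CJ$. Hence $L\le CJ$, and $f(y)\le J$ whenever $d(y,u)\le\theta:=\min\{r,1/C\}$. ∎

### D.2 Proof of Theorem 5

R-OGD plays $x_{t+1}=\Pi_{\mathcal N}\mathrm{Exp}_{x_t}(-\eta g_t)$, where $g_t$ is a subgradient of $f_t$ at $x_t$. The proof of Theorem 1 of Hu et al. (2023) establishes
$$
-\sum_t\langle g_t,\mathrm{Exp}_{x_t}^{-1}u_t\rangle\le\frac{D^2+2DP_T}{2\eta}+\frac{\eta\zeta}2\sum_t|g_t|^2 .
$$
Let $y_t=\mathrm{Exp}_{x_t}(\mathrm{Exp}_{x_t}^{-1}u_t+\theta'g_t/|g_t|)$, with $y_t=u_t$ if $g_t=0$. For a small constant $\theta'>0$, we have $d(y_t,u_t)\le\theta$. Lemma 5 then gives a margin, as in the analysis of the perceptron:
$$
f_t(x_t)-\nu_{u_t}^\rho f_t\le f_t(x_t)-f_t(y_t)\le-\langle g_t,\mathrm{Exp}_{x_t}^{-1}u_t\rangle-\theta'|g_t| .
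$$
Take $\eta=2\theta'/\zeta$. Since $|g_t|\le1$, the margin absorbs the quadratic term, and the regret is at most $\zeta(D^2+2DP_T)/4\theta'$.

For optimality, let $P\le D(T-1)$. Play the losses of Appendix A.2 for $1+\lfloor P/D\rfloor$ rounds, and zero losses afterwards. A comparator that follows the minimizers has path length at most $P$. Each of those rounds contributes at least $D/2-\rho$ to the expected regret. ∎

## Appendix E. Technical Lemmas

We work on the finite probability space of Appendix B.3, and $\operatorname{Ent}$ denotes Shannon entropy. Lemmas 7 and 8 adapt the selection bound of Russo and Zou (2016) and its chained version by Asadi et al. (2018).

**Lemma 7.** For each $a$ in a finite set, let $(e_t(a))_t$ be martingale differences, and put $\sigma_t^2(a)=\mathbb E_te_t(a)^2$. Let $V$ be any random index.

(a) If $\eta>0$ and $\eta|e_t(a)|\le1$ always, then $\mathbb E\sum_te_t(V)\le\operatorname{Ent}(V)/\eta+\eta\,\mathbb E\sum_t\sigma_t^2(V)$.

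(b) If $|e_t(a)|\le d_t(a)$ with $d_t(a)$ predictable, then $\mathbb E\sum_te_t(V)\le2\sqrt{\operatorname{Ent}(V)\,\mathbb E\sum_td_t(V)^2}$.

*Proof.* Let $L(a)=\eta\sum_te_t(a)-\eta^2\sum_t\sigma_t^2(a)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{L(a)}\le1$. With $\pi(a)=\Pr(V=a)$,
$$
\mathbb E[\pi(V)e^{L(V)}]\le\sum_a\pi(a)\,\mathbb Ee^{L(a)}\le1 .
$$
Jensen's inequality gives $\mathbb EL(V)\le\operatorname{Ent}(V)$, which is (a). For (b), Hoeffding's lemma allows the same argument with $d_t^2$ in place of $\sigma_t^2$, for every $\eta>0$. Optimize over $\eta$. ∎

For random paths, write $\|V-V'\|^2=T^{-1}\,\mathbb E\sum_td(V_t,V'_t)^2$.

**Lemma 8.** Let $q\ge1$, and let $V,V'$ be random paths in $\mathcal N_{D+1}$ of expected length at most $q$. Let $\chi_t\in\{0,1\}$ be any predictable sequence, and put $X(V)=\sum_t\chi_t\xi_t(V_t)$.

(a) For each $j\ge1$ there is a random path $V^j$ in $\mathcal N_{D+1}$ with $\|V-V^j\|\le C2^{-j}$, $\operatorname{Ent}(V^j)\le Cqj2^j$, and
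$$
|\mathbb E[X(V)-X(V^j)]|\le C2^{-j/3}\sqrt{qT}. \tag{9}
$$

(b) We have $|\mathbb E[X(V)-X(V')]|\le C\|V-V'\|^{1/3}\sqrt{qT}$.

*Proof.* Let $r=2^{-j}$ and $m=\min\{T,\lceil q/r^2\rceil\}$. Split $[T]$ into $m$ nonempty intervals of length at most $2T/m$, and freeze $V$ at the start of each. If $m=T$, nothing changes. Otherwise the squared error is at most $2\operatorname{diam}(\mathcal N_{D+1})\,q/m\le Cr^2$.

Fix an $r$-net of $\mathcal N_{D+1}$ with at most $e^{Cj}$ points. Start at the net point nearest to $V_1$. Keep the current net point until the frozen path is more than $2r$ away from it, and then move to the nearest net point. This defines $V^j$, and $\|V-V^j\|\le Cr$.

Each move uses at least $r$ of path length. So the probabilities $p_i$ of moving at the start of interval $i$ sum to at most $q/r$. The binary entropy of $p_i$ is at most $p_i\ln\frac1r+\ln\frac1{1-r}\le jp_i+2r$. Hence
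$$
\operatorname{Ent}(V^j)\le Cj+\sum_{i\le m}(Cjp_i+2r)\le Cqj/r .
$$

Lemma 7(b), with the index $(V^i,V^{i+1})$, gives
$$
|\mathbb E[X(V^{i+1})-X(V^i)]|\le C\sqrt{qT\,i\,2^{-i}} .
$$
Since $\mathbb EX(V^i)\to\mathbb EX(V)$, summing over $i\ge j$ proves (9).

For (b), we may assume $\|V-V'\|>0$. Choose $j\ge1$ with $2^{-j}$ within a constant factor of $\|V-V'\|$. Apply (9) to both paths, and Lemma 7(b) to the pair $(V^j,V'^j)$. ∎

**Lemma 9.** Let $M$ be a sum of $B$ martingale differences, each bounded by $2$ and of conditional variance at most $1$. Let $S$ be a sum of $B$ independent uniform signs. For every convex $1$-Lipschitz $\varphi:\mathbb R\to\mathbb R$,
$$
\mathbb E\varphi(M)\le\mathbb E\varphi(S)+C\ln(2B),
$$
where $C$ is an absolute constant.

*Proof.* We use Lindeberg's replacement method. Let $\Gamma$ be a standard Gaussian variable, and put $\varphi_i(x)=\mathbb E\varphi(x+\sqrt i\,\Gamma)$. Then $\varphi_i$ is convex, $|\varphi_i'''|\le C/i$, and $\varphi\le\varphi_1\le\varphi+1$.

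Let $Y$ be centered, with $|Y|\le2$ and variance at most $1$. Comparing the second-order Taylor expansions for $Y$ and for $\Gamma$ gives
$$
\mathbb E\varphi_i(x+Y)\le\varphi_{i+1}(x)+C/i .
$$
If the variance equals $1$, then also $\mathbb E\varphi_i(x+Y)\ge\varphi_{i+1}(x)-C/i$. Removing increments from last to first, we obtain
$$
\mathbb E\varphi_1(M)\le\varphi_{B+1}(0)+C\ln(2B),\qquad \varphi_{B+1}(0)\le\mathbb E\varphi_1(S)+C\ln(2B).
$$
Together with $\varphi\le\varphi_1\le\varphi+1$, these inequalities prove the lemma. ∎
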